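# Minimum Max-Stretch Spanning Trees in Weighted Graphs: A Sublinear Approximation and Polynomial Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract** We study spanning trees in which every pair of nodes has its own latency requirement, proportional to its distance in the network. For arbitrary edge lengths, the best known approximation of the optimal stretch has been the factor $O(n)$ of a minimum spanning tree. We give a randomized algorithm with expected polynomial running time that finds a tree of stretch $2^{O(\sqrt{\log n\,\log(t\log n)})}$ whenever stretch $t$ is feasible. It is also an $O(n^{0.99})$-approximation. The square root is necessary: for every fixed integer $r\ge2$, it is NP-hard to distinguish optimal stretch $O(n^{1/r^2})$ from $\Omega(n^{1/r})$. Approximation within $n^{1/2-\varepsilon}$ is NP-hard already with two edge lengths. The algorithm only needs the metric of the graph to embed into some tree with distortion $t$. For large $n$ and $\log n\le t\le n^{1/8}$, we show that the largest optimal stretch among such graphs is $2^{\Theta(\sqrt{\log n\log t})}$.

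**Keywords** Networks/graphs: tree algorithms · Tree spanners · Approximation algorithms · Metric embeddings

**Mathematics Subject Classification** 90C27 · 68W25 · 68Q17 · 05C12

## 1 Introduction and Motivation

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes, rational edge lengths $c_e>0$ and shortest path distance $d$. The *stretch* of a spanning tree $T$ is
$$\max_{x\ne y}\frac{d_T(x,y)}{d(x,y)}=\max_{e=\{u,v\}\in E}\frac{d_T(u,v)}{c_e}.$$
The *Minimum Max-Stretch Spanning Tree Problem* (MMSTP) asks for a spanning tree of least stretch. A minimum spanning tree has stretch at most $n-1$.

Gouveia, Leitner and Ljubić [12] studied multicast trees with two latency levels. They view a solution as a spanning tree containing a more tightly constrained Steiner tree, and they propose more levels and more involved distance constraints as further topics. The MMSTP attaches the levels to pairs of nodes and allows any number of them. Close pairs need tight Steiner trees, and these must be nested inside looser trees for distant pairs.

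The difficulty lies in this nesting. A Steiner tree that serves short edges may have to use longer ones. It then meets the Steiner trees of other short edges, and together they can close long cycles.

Our results use a weaker hypothesis than the existence of a good spanning tree. A *$t$-guide* of $G$ is a tree $R$ on $V$, not necessarily a subgraph of $G$, in which each edge $\{x,y\}$ has length $d(x,y)$ and which satisfies $d_R\le t\,d$. A spanning tree of stretch $t$ yields a $t$-guide. By Gupta [13], Steiner nodes can be removed from a tree at distortion 8, so an embedding of $(V,d)$ into any tree with distortion $t$ yields an $8t$-guide. Logarithms are binary.

**Theorem 1** *There is a randomized algorithm with expected polynomial running time whose output $T$ always has the following property. If $G$ has a $t$-guide, $t\ge2$, then for every integer $1\le k\le\lceil\log n\rceil$ the stretch of $T$ is at most*
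$$t^{7k+7}\,n^{3/k}\,(2\log n)^{O(k)}.\tag{1}$$
*The stretch is also at most $2^{O(\sqrt{\log n\,\log(t\log n)})}$, and the algorithm is an $O(n^{0.99})$-approximation for the MMSTP. Neither $t$ nor the guide is part of the input.*

**Theorem 2**

*(a) For every $\varepsilon>0$, it is NP-hard to approximate the MMSTP within $n^{1/2-\varepsilon}$, even with only two different edge lengths.*

*(b) For every fixed integer $r\ge2$, it is NP-hard to distinguish optimal stretch at most $8n^{1/r^2}$ from optimal stretch at least $6^{1-r}n^{1/r}$.*

*(c) Fix $t\ge52$. Unless NP has randomized quasi-polynomial time algorithms, no randomized polynomial time algorithm finds a tree of stretch at most $2^{\sqrt{\log n\log t}/8}$ in every graph that has a spanning tree of stretch at most $t$.*

**Theorem 3** *For all $t\ge52$ and $n\ge t^8$, some graph on $n$ nodes has a $t$-guide, while all its spanning trees have stretch $2^{\Omega(\sqrt{\log n\log t})}$.*

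**Our Contribution** The results are of three kinds.

(a) *Algorithms.* To our knowledge, Theorem 1 is the first approximation of the weighted MMSTP that improves on the linear factor. It gives stretch $n^{o(1)}$ whenever the optimum is $n^{o(1)}$, independently of the ratio between the longest and the shortest edge.

(b) *Complexity.* For $t=O(n^{1/r^2})$ the algorithm achieves $n^{O(1/r)}$. Theorem 2(b) shows that this exponent has the best possible order unless RP = NP.

(c) *Graph theory.* For $\max\{52,\log n\}\le t\le n^{1/8}$, Theorems 1 and 3 determine the price of requiring a tree to be a subgraph, up to a constant factor in the exponent.

**Outline of the Paper** The rest of this section reviews earlier work and reduces Theorem 1 to the treatment of one level. Section 2 studies subgraphs that follow the guide closely. Section 3 finds such subgraphs without knowing the guide. Section 4 contains the lower bounds.

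### 1.1 Related Literature

Cai and Corneil [6] showed that deciding whether stretch $t$ is feasible is NP-complete for every fixed $t>1$ in weighted graphs, and for $t\ge4$ in unweighted graphs. Chan et al. [7] settled the unweighted case $t=3$. Liebchen and Wünsch [14] proved inapproximability within $2-\varepsilon$. For unweighted graphs, Emek and Peleg [10] gave an $O(\log n)$-approximation, which Dragan and Köhler [8] simplified. For weighted graphs, Bilò et al. [5] record that nothing better than $O(n)$ was known.

The closest earlier work is by Bădoiu, Indyk and Sidiropoulos [2]. They embed a metric of optimal tree distortion $t$ into a tree with distortion $(t\log n)^{O(\sqrt{\log\Phi})}$, where $\Phi$ is the ratio of the largest to the smallest distance. Their tree need not be a subgraph of a prescribed graph. Applied to a complete graph, Theorem 1 removes the dependence on $\Phi$ in their setting too. For unweighted graphs they also show that insisting on a spanning tree costs a factor $O(\log n)$, and sometimes $\Omega(\log n/\log\log n)$; see also Berger and Seymour [4]. By Theorem 3, the cost is much larger for weighted graphs.

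We use several known ideas. Contracting length classes in increasing order goes back to Alon et al. [1], and [2] also works scale by scale. Section 3.2 uses the random shifts of Miller, Peng and Xu [15], discarding near ties as in Elkin and Neiman [9]. Recursive examples with large optimal stretch appear in [2, 4], and Papoutsakis [16] proves superconstant hardness for tree spanners of a restricted, breadth-first type. Representing a variable by a node that chooses between two neighbors is a standard device. Our instances join two such neighbors by a long path, as suggested by the two centers and the central path in [12].

The algorithm uses one result as a black box. The *tree breadth* of an unweighted graph is the least $\rho$ for which the graph has a tree decomposition with every bag contained in a ball of radius $\rho$.

**Additive Spanner Property** (Bendele and Rautenbach [3]): *Given a connected unweighted graph with $N$ nodes and tree breadth $\rho$, one can compute in polynomial time a spanning tree that increases every distance by at most $O(\rho\log N)$.*

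### 1.2 Generic Multi-Level Scheme

Let $L=\lceil\log n\rceil$, and fix integers $t\ge2$ and $1\le k\le L$. Define
$$b=\lceil n^{1/k}\rceil,\qquad K=42\cdot128\,tL^2,\qquad\lambda_j=2(8t)^j,\qquad\eta_j=336\,bK\lambda_j,$$
$$\eta=\eta_k,\qquad\mu=\lambda_{k+1},\qquad\Delta=\eta\mu,\qquad B=8\Delta^2.$$
Then $\Delta=2^{O(k)}n^{1/k}t^{2k+2}L^2$ and $B^k\ge4n$. If $B>n$, a minimum spanning tree satisfies (1), so we assume $B\le n$.

A *state* consists of a forest $F\subseteq E$ and a *toll* $p(N)\ge0$ for each *block* $N$, that is, each node set of a component of $(V,F)$. Let $H$ be the multigraph obtained from $G$ by contracting the blocks and deleting loops. An edge between blocks $N$ and $N'$ has *weight*
$$w_e=c_e+p(N)+p(N').$$
For a subgraph $J$ of $H$, let $V(J)\subseteq V$ be the union of its blocks. For $x,y\in V(J)$, let $d_J(x,y)$ be the $w$-distance in $J$ between their blocks.

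Let $R$ be a $t$-guide and $R[x,y]$ its path from $x$ to $y$. An edge of $R$ is *inside* $Y\subseteq V$ if both its ends are in $Y$. Write $\operatorname{out}_Y(x,y)$ for the total length of the edges of $R[x,y]$ that are not inside $Y$. At *scale* $\ell$ we maintain three conditions.

- **(C1)** Every edge of $F$ has length at most $\ell$, and every toll is at most $\ell/2$.
- **(C2)** $\operatorname{out}_N(x,y)\le Kp(N)$ for every block $N$ and all $x,y\in N$.
- **(C3)** $d_H(x,y)\le2d(x,y)+\ell$ for all $x,y\in V$.

Thus a toll pays for the deviation of its block from the guide, but the tolls barely increase distances.

**Proposition 1** *From a state $(F,p)$ satisfying (C1) at scale $\ell$, one can compute in expected polynomial time a state $(F',p')$ with $F'\supseteq F$ and multigraph $H'$ such that:*

*(i) All lengths in $F'$ and all new tolls are at most $\Delta\ell$. Every edge of length at most $\ell$ has both ends in one new block.*

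*(ii) $d_{H'}(x,y)\le\bigl(1+\frac1{2L}\bigr)d_H(x,y)+B\ell/8$ for all $x,y\in V$.*

*If, in addition, (C2) and (C3) hold for a $t$-guide $R$, then:*

*(iii) The new state satisfies (C2).*

*(iv) For $x,y$ in a new block $N'$, the edges of $F'\setminus F$ on the $x$–$y$ path in $F'$ have total $w$-weight at most $3d_R(x,y)+O(tL^3)\,p'(N')$.*

We prove this proposition in Sections 2 and 3, after deriving the main result from it.

*Proof of Theorem 1* Let $\ell_i=B^i\min_ec_e$. Start with $F_0=\emptyset$ and zero tolls. Apply Proposition 1 at the scales $\ell_0,\ell_1,\dots$, obtaining states $(F_i,p_i)$ with multigraphs $H_i$. By (i), condition (C1) persists, and after polynomially many steps the forest is a spanning tree $T$. This holds whether or not a $t$-guide exists.

Now let $R$ be a $t$-guide. We first check (C3) at level $i$. Initially $d_{H_0}=d$. Following a shortest path of $G$ shows that $d_{H_j}\le d+n\ell_j$ for all $j$. Hence $d_{H_j}\le d+\ell_i/4$ for $j=\max\{0,i-k\}$. Applying (ii) at most $k\le L$ times gives
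$$d_{H_i}\le\Bigl(1+\frac1{2L}\Bigr)^k\Bigl(d+\frac{\ell_i}4+\sum_{j\le i}\frac{\ell_j}8\Bigr)\le2d+\ell_i.$$
Condition (C2) holds initially and follows at all levels from (iii).

Consider an edge $e\notin T$ and its fundamental cycle $Z$. Let $i$ be the last level at which the ends of $e$ lie in different blocks. By (i), or by the choice of $\ell_0$, we have $c_e\ge\ell_i/B$. For $j\le i$, the edges of $Z\setminus F_j$ form a cycle in $H_j$. Let $W_j$ be its weight. By (i) and (iv),
$$W_i=O(tL^3\Delta B)\,c_e.\tag{2}$$

For $j<i$, let the cycle in $H_{j+1}$ have edges $e_1,\dots,e_q$ and distinct blocks $N_1,\dots,N_q$. Suppose that it enters $N_a$ at $x_a$ and leaves at $y_a$. The paths $R[x_a,y_a]$ and the paths of $R$ between the ends of each $e_a$ form a closed walk. This walk traverses every edge of $R$ an even number of times.

Call a traversal *inner* if it belongs to some $R[x_a,y_a]$ and the edge is inside $N_a$. By (C2), all other traversals have total length at most $t\sum_ac_{e_a}+K\sum_ap_{j+1}(N_a)\le KW_{j+1}$. The blocks are disjoint, so an edge has at most one inner traversal, and by parity it then has another traversal. Therefore
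$$\sum_ad_R(x_a,y_a)\le2KW_{j+1}.$$
Each $e_a$ is longer than $\ell_j$, so its weight in $H_j$ is at most $2c_{e_a}$. Property (iv) now gives
$$W_j\le O(tL^3)\,W_{j+1}.\tag{3}$$

We use (3) at most $k$ times. If $i\le k$, the length of $Z$ is $W_0$. Otherwise it is at most $W_{i-k}+n\ell_{i-k}\le W_{i-k}+Bc_e$. So the stretch is at most $O(tL^3)^{k+1}\Delta B$, which is (1).

The algorithm tries all $k\le L$ and all powers of two $2\le t<2n$. It returns the best of the resulting trees and a minimum spanning tree. The latter covers the case $t\ge n$, and rounding $t$ up costs only $2^{O(k)}$. The second bound follows from (1) with $k=\lceil\sqrt{\log n/\log(t\log n)}\,\rceil$.

Finally, $k=6$ gives stretch $t^{49}\sqrt n\,(\log n)^{O(1)}$. If the optimum is at most $n^{1/98}$, the approximation ratio is therefore at most $n^{97/98}(\log n)^{O(1)}$. Otherwise the minimum spanning tree has ratio at most $n^{97/98}$. Both are $O(n^{0.99})$. □

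## 2 Graph Theoretical Properties of Straight Sets

In Sections 2 and 3 we fix one state and rescale so that $\ell=1$. Statements involving $R$ assume (C1)–(C3). The constructions themselves never use $R$.

**Notation and Definitions.** Let $J$ be a subgraph of $H$. A set $Y\subseteq V(J)$ is *$\kappa$-straight in $J$* if all $x,y\in Y$ satisfy
$$\operatorname{out}_Y(x,y)\le\kappa\qquad\text{and}\qquad d_J(x,y)\le3d_R(x,y)+\kappa.$$
The set stays $\kappa$-straight if $J$ is enlarged. We call $J$ a *$\kappa$-cell* if $V(J)$ is $\kappa$-straight in $J$. The *hull* of a subgraph $Q$ of $H$ is the node set of the smallest subtree of $R$ that contains $V(Q)$.

### 2.1 Combining Straight Sets

When straight sets are combined, their errors add up and the multiplicative constant 3 is unchanged.

**Lemma 1** *Let $Y_a$ be $\kappa_a$-straight in $J$ for $a=1,\dots,q$, and suppose that the intersection graph of these sets is connected. Then their union $Y$ is $7S$-straight in $J$, where $S=\sum_a\kappa_a$.*

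*Proof* Fix $x,y\in Y$. Consider sequences $x=z_0,\dots,z_s=y$ together with distinct indices $i_1,\dots,i_s$ such that $z_{a-1},z_a\in Y_{i_a}$. Such sequences exist by connectivity. Choose one that minimizes the total length of the paths $P_a=R[z_{a-1},z_a]$.

Call the traversal of an edge by $P_a$ *inner* if the edge is inside $Y_{i_a}$, and *outer* otherwise. The outer traversals have total length at most $S$. Every edge of $R[x,y]$ is traversed, so $\operatorname{out}_Y(x,y)\le S$.

No edge has two inner traversals. Indeed, suppose that $P_a$ and $P_{a'}$, $a<a'$, both traverse an edge in this way, and let $z$ be the end that $P_a$ visits first. Replacing $z_a,\dots,z_{a'-1}$ by $z$ gives an admissible sequence of smaller length.

An edge outside $R[x,y]$ is traversed an even number of times, so an inner traversal of it is accompanied by an outer one. The paths $P_a$ thus have total length at most $d_R(x,y)+2S$. Hence $d_J(x,y)\le3(d_R(x,y)+2S)+S$. □

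**Lemma 2** *Let $J$ be a subgraph of $H$ and $\lambda\ge1$.*

*(a) The two ends in $V$ of an edge $e$ of $J$ form a $tw_e$-straight set in $J$.*

*(b) If $W$ is a path of $J$ of weight at most $\lambda$, possibly a single block, then $V(W)$ is $K\lambda$-straight in $J$.*

*(c) Let $Q$ be a connected subgraph of $H$ with all edge weights at most $\lambda$. Let $Q^+$ be the union of $Q$ and all walks of weight at most $8t\lambda$ that start in $Q$. Then the hull of $Q$ is $1$-straight in $Q^+$.*

*Proof* Part (a) follows from $d_R(u,v)\le tc_e$ for $e=\{u,v\}$.

For (b), let $x,y\in V(W)$. Clearly $d_J(x,y)\le\lambda$. The path $R[x,y]$ is covered by the paths of $R$ between the ends of edges of $W$, together with at most one path between two nodes of each block. By (C2), $\operatorname{out}_{V(W)}(x,y)\le t\sum c_e+K\sum p(N)\le K\lambda$, with sums over the edges and blocks of $W$.

For (c), the set $V(Q)$ is connected in $G$ by edges of $F$ and $Q$, all of length at most $\lambda$. The paths of $R$ between the ends of these edges cover the subtree spanned by the hull. So every edge of this subtree has length at most $t\lambda$, and every hull node is within distance $t\lambda$ of $V(Q)$ in $G$. By (C3), it is within distance $3t\lambda$ of $Q$ in $H$.

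Let $x,y$ be in the hull. All of $R[x,y]$ is inside the hull. Cut this path greedily into pieces of length between $1$ and $1+t\lambda$, and a last piece of length less than $1$. By (C3), the ends of a piece of length $a$ are joined in $H$ by a path of weight at most $2a+1\le5t\lambda$. This path lies in $Q^+$. Summing over the pieces gives $d_{Q^+}(x,y)\le3d_R(x,y)+1$. □

### 2.2 Spanning Trees of Cells

**Proposition 2** *Given $h\ge1$ and a connected subgraph $J$ of $H$ with edge weights at most $h$, one can compute in polynomial time a spanning tree $A$ of $J$ with the following property. If $J$ is a $42th$-cell, then*
$$d_A(x,y)\le3d_R(x,y)+O(thL)\qquad\text{for all }x,y\in V(J).$$

*Proof* Replace each edge $e$ of $J$ by a path of $\lceil nw_e/h\rceil\le n$ unweighted edges, and discard parallel copies. The resulting graph $J^\circ$ has $O(n^3)$ nodes. Between blocks, $(h/n)\,d_{J^\circ}\le d_J+h$.

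We build a tree decomposition of $J^\circ$ indexed by $R$. To a block $N$, assign the subtree formed by $N$ and all paths $R[u,v]$ with $u\in N$ and $\{u,v\}\in F\cup E(J)$. To a node subdividing $\{u,v\}$, assign $R[u,v]$. Adjacent nodes receive intersecting subtrees. The bag of $z\in V$ consists of the nodes whose subtrees contain $z$.

Each block in this bag contains a node within $R$-distance $th$ of $z$. Two such blocks have distance at most $6th+42th$ in $J$. Each subdividing node in the bag is within $n$ steps of a block in the bag. Thus $J^\circ$ has tree breadth $O(tn)$.

Apply the Additive Spanner Property to $J^\circ$. Let $A$ consist of the edges of $J$ whose replacement paths lie entirely in the resulting tree. Then $A$ is a spanning tree of $J$ with $d_A\le d_J+h+(h/n)\,O(tnL)$, and the claim follows from the definition of a cell. □

## 3 Constructing One Level

We partition $H$ into cells in two steps. The first step places every short edge within a cell, which we call a group. A path may meet many groups, and their errors would then add up to too much. The second step merges most groups into clusters, whose errors are larger but are incurred rarely.

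### 3.1 Groups

**Proposition 3** *One can compute in polynomial time disjoint connected subgraphs of $H$, called groups, that cover all blocks and use only edges of weight at most $\lambda_k$. Every edge of weight at most $2$ has both ends in one group. Every group is an $\eta$-cell.*

*Proof* Let $H^j$ be the spanning subgraph of $H$ with the edges of weight at most $\lambda_j$. We prove the following by induction on $j$:

> Every component $C$ of $H^j$ with at most $b^j$ blocks can be partitioned into $\eta_j$-cells contained in $C$, without separating the ends of an edge of $H^0$.

The case $j=k$ is the proposition. For $j=0$, the component is a single block and Lemma 2(b) applies.

Let $j\ge1$. Call the components of $H^{j-1}$ in $C$ *pieces*. A piece is *heavy* if it has more than $b^{j-1}$ blocks, so fewer than $b$ pieces are heavy. Partition all other pieces into *old cells* by induction. Two pieces are *close* if their distance in $H$ is at most $\lambda_j$.

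Declare the heavy pieces *active*. A *class* is a component of the closeness relation on the active pieces. As long as some inactive piece is close to members of two different classes, activate it. Each activation reduces the number of classes, so fewer than $2b$ pieces are active at the end.

For an active piece $Q$, form $Q^+\subseteq C$ as in Lemma 2(c) with $\lambda=\lambda_{j-1}$. For each class, let $J$ be the union of the subgraphs $Q^+$ of its members and of all old cells of inactive pieces that meet them. This subgraph is connected. Keep the remaining old cells of inactive pieces unchanged.

Every block of $J$ lies in a piece that belongs to the class or is close to one of its members. Such a piece determines the class: if it is active, it belongs to the class, and if it is inactive, it is close to no other class. Hence the new subgraphs are disjoint. They cover $C$ and separate no edge of $H^0$.

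Let $x,y\in V(J)$. We apply Lemma 1 to the following sets:

- the hulls of the fewer than $2b$ pieces in the class;
- the sets $V(W)$ for fewer than $2b$ paths $W$ of weight at most $\lambda_j$ that connect these pieces;
- for each of $x$ and $y$, at most one old cell and one such path leading to a piece of the class.

By Lemma 2, their errors sum to at most $2\eta_{j-1}+6bK\lambda_j$. Since $\lambda_j\ge16\lambda_{j-1}$,
$$7(2\eta_{j-1}+6bK\lambda_j)\le(294+42)\,bK\lambda_j=\eta_j.$$
So $J$ is an $\eta_j$-cell. □

Without the activations, a connection between $x$ and $y$ could pass through about $b$ old cells. The error would then grow by a factor $b$ in each round.

### 3.2 Clusters

Contract the groups in $H$ and delete loops. This gives a multigraph $\hat H$ with weights $w$ and distance $\hat d$, in which every edge has weight greater than $2$.

Let $\pi=4L/\Delta$. Each group $z$ independently draws an integer shift $\delta_z\ge0$ with $\Pr[\delta_z\ge i]=(1-\pi)^i$. With probability at least $1-n^{-3}$,
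$$\delta_z\le\Delta\quad\text{for all }z.\tag{4}$$
The *score* of $z$ at a group $g$ is $\delta_z-\hat d(z,g)$. The *winner* of $g$ is a group of highest score at $g$. The *margin* $m(g)$ is the difference between the two highest scores, or $\infty$ if there is only one score. We call $g$ a *core group* if $m(g)>2\mu$.

Assume (4), and let $g$ be a core group with winner $z$. The highest score at $g$ is nonnegative, so $\hat d(z,g)\le\Delta$. The triangle inequality gives two further facts.

- Every group on a shortest path from $g$ to $z$ is a core group with winner $z$.
- Every group within distance $\mu$ of $g$ has winner $z$.

Form $g^+$ as in Lemma 2(c) with $\lambda=\lambda_k$. The *cluster* of $z$ is the union, over all core groups $g$ with winner $z$, of $g^+$, all groups that meet $g^+$, and the edges of a shortest path from $g$ to $z$ in $\hat H$. It is connected and its edge weights are at most $\Delta$. All its groups have winner $z$, so the clusters are disjoint.

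**Lemma 3** *If (4) holds, every cluster is a $42t\Delta$-cell.*

*Proof* Let $x$ be a node in the cluster of $z$. Take the group of $x$, a path of weight at most $\mu$ from it to a core group $g$, and the shortest path from $g$ to $z$. On the last path, take the hull of every group and the two ends of every edge. This path has at most $\Delta$ groups.

By Proposition 3 and Lemma 2, these sets are straight in the cluster with total error at most
$$\eta+K\mu+\Delta+t\Delta\le3t\Delta.$$
The families obtained for two nodes $x$ and $y$ both contain the hull of $z$, so Lemma 1 applies to their union. □

### 3.3 Tolls

The clusters and the groups outside all clusters partition $H$. We call them *parts*. Give a cluster the *charge* $h=\Delta$ and any other part the charge $h=\eta$.

To obtain $F'$, add to $F$ the tree of Proposition 2 for each part. The new block of a part with charge $h$ receives the toll
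$$p'=\frac{h}{128L^2}.$$

**Lemma 4** *With probability at least $1/2$, both (4) and property (ii) of Proposition 1 hold. This does not depend on the existence of a guide.*

*Proof* Let $m^\circ(g)$ be the margin computed from the scores of only the groups within distance $3\Delta$ of $g$. Under (4), all other groups have score below $-2\Delta$ at $g$. Hence $m^\circ(g)=m(g)$ whenever $m(g)\le2\Delta$.

For real $x$ and $\theta\ge0$, we have $\Pr[\delta_z>x+\theta]\ge(1-\pi)^{\theta+1}\Pr[\delta_z\ge x]$. Condition on the other shifts. The probability that $z$ leads by more than $\theta$ is then at least $(1-\pi)^{\theta+1}$ times the probability that it has a highest score. Summing over $z$ gives
$$\Pr[m^\circ(g)\le\theta]\le\pi(\theta+1).\tag{5}$$

For each pair of groups, fix a shortest path $g_0,\dots,g_q$ in $\hat H$. Let its edge weights be $w_1,\dots,w_q$, with sum $D$. For $1\le a\le q$, define
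$$X_a=\Delta\cdot\mathbf 1\bigl[w_a\ge\Delta\text{ or }m^\circ(g_a)\le2w_a\bigr]+\eta\cdot\mathbf 1\bigl[m^\circ(g_a)\le2\mu\bigr].$$
The winners of $g_{a-1}$ and $g_a$ can differ only if $m(g_a)\le2w_a$. A group outside all clusters is not a core group. Under (4), the distinct parts met by the path therefore have total charge at most $2\Delta+\sum_aX_a$.

Using (5), $w_a>2$ and $\Delta=\eta\mu$, we get
$$\mathbb E X_a\le4L(2w_a+1)+12L\le16Lw_a.$$
The variable $X_a$ lies in $[0,2\Delta]$ and depends only on the shifts within distance $3\Delta$ of $g_a$. Since $\hat d(g_a,g_{a'})>2|a-a'|$ for $a\ne a'$, the variables in one residue class of indices modulo $3\Delta$ are independent.

Let $X$ be the sum over one class. The inequality $e^x\le1+2x$ on $[0,1]$ gives $\mathbb E\,e^{X/(2\Delta)}\le e^{\mathbb EX/\Delta}$. By Markov's inequality,
$$\Pr[X>2\,\mathbb EX+10L\Delta]\le e^{-5L}\le n^{-5}.$$
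There are at most $n^3$ nonempty classes over all paths. So, with probability at least $1-n^{-2}-n^{-3}>1/2$, condition (4) holds and each path meets parts of total charge at most
$$2\Delta+32LD+30L\Delta^2\le32L(D+\Delta^2).$$

For $x,y\in V$, take the path between their groups. It has $D\le d_H(x,y)$. Its image in $H'$ contains a simple path of length at most $D$ that pays each toll at most twice. Thus
$$d_{H'}(x,y)\le D+\frac{64L(D+\Delta^2)}{128L^2}\le\Bigl(1+\frac1{2L}\Bigr)d_H(x,y)+\frac B8.\qquad\square$$

*Proof of Proposition 1* Both (4) and (ii) can be checked in polynomial time. Redraw the shifts until they hold, which takes at most two attempts in expectation. Each shift can be sampled by an expected $O(\Delta)=O(n)$ Bernoulli trials.

An edge of length at most $1$ has weight at most $2$, so (i) follows from Proposition 3 and the bounds on edge weights and charges. Every part is a $42th$-cell, and $42th=Kp'$, which gives (iii). Proposition 2 gives (iv). □

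## 4 Lower Bounds

We reduce from Monotone 3-SAT, which is NP-complete [11]. Each clause has at most three literals, and these are all positive or all negative. Let $M$ be the number of variables plus the number of clauses of a formula $\varphi$.

**Proposition 4** *For integers $\tau,r\ge2$, one can construct, in time polynomial in its size, a graph $G$ with edge lengths in $\{1,\tau,\dots,\tau^{r-1}\}$ and at most*
$$(36M)^{r-1}\,\tau^{r(r+1)/2-1}\tag{6}$$
*nodes, such that:*

*(i) $G$ has a $(4\tau+4)$-guide.*

*(ii) If $\varphi$ is satisfiable, $G$ has a spanning tree of stretch at most $4\tau+4$.*

*(iii) Otherwise, every spanning tree has stretch at least $\tau^r/6^{r-1}$.*

### 4.1 The Instances

We define graphs $\Gamma_j$, $0\le j<r$, each with two *centers* $s^+$ and $s^-$. The graph $\Gamma_0$ is an edge of length $1$ between its centers. For $j\ge1$, put $q_j=\tau^{r-j+1}$ and build $\Gamma_j$ as follows.

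1. For each variable, add a node adjacent to both centers.
2. For each clause, add a *ring* of new nodes $a_1,\dots,a_{4q_j}$. Between every two cyclically consecutive ring nodes, insert a fresh copy of $\Gamma_{j-1}$ that has them as its centers.
3. The *pole* of a clause is $s^+$ if the clause is positive and $s^-$ otherwise. Join $a_1,\dots,a_{2q_j}$ to the pole. Join each remaining ring node to all variables of the clause.

The edges added in steps 1 and 3 have length $\tau^j$.

The graph $G$ consists of $\Gamma_{r-1}$ and a new *central path* of $\tau^r$ unit edges between its centers. The number of edges satisfies
$$|E(\Gamma_j)|\le2M+4Mq_j\bigl(3+|E(\Gamma_{j-1})|\bigr)\le18Mq_j\,|E(\Gamma_{j-1})|,$$
which implies (6).

If $\varphi$ is unsatisfiable, the tight requirement on the unit edges is passed on to the centers of all levels.

**Lemma 5** *Let $\varphi$ be unsatisfiable, and let $T$ be a spanning tree of $G$ with stretch $\sigma<\tau^r/6^{r-1}$. Then the centers of every copy of $\Gamma_j$ have distance at most $6^j\sigma$ in $T$.*

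*Proof* The claim is clear for $j=0$. Let $j\ge1$ and $\theta=6^{j-1}\sigma<\tau^r$. Fix a ring in a copy of $\Gamma_j$, and let $S$ be the union of its copies of $\Gamma_{j-1}$. Call the pole and the variables of the clause *hubs*. Every edge leaving $S$ joins a ring node to a hub.

Crossing a copy of $\Gamma_{j-1}$ from one center to the other takes length at least $\tau^{j-1}$. So a path in $S$ of length at most $\theta$ crosses fewer than $q_j$ copies. By induction, the path $P_i$ of $T$ from $a_i$ to $a_{i+1}$ has length at most $\theta$.

We claim that every ring node is within distance $\theta$ of a hub in $T$. Suppose that $a_i$ is not. A path $P_{i'}$ through $a_i$ then contains no hub, so it lies in $S$. It is too short to go around the ring, so it stays in the copy between its own ends. Thus only $P_{i-1}$ and $P_i$ contain $a_i$, and they meet only there. It follows that $a_i$ separates $a_{i-1}$ from $a_{i+1}$ in $T$. But the remaining paths connect these two nodes while avoiding $a_i$, a contradiction.

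Assign to each ring node a nearest hub in $T$. The path to this hub stays in $S$ until its last edge, so it leaves the ring fewer than $q_j$ positions from its start. Hence $a_{q_j}$ is assigned the pole and $a_{3q_j}$ is assigned a variable. Some two consecutive ring nodes are therefore assigned the pole and a variable. So every clause has a variable within distance $3\theta$ of its pole in $T$.

Set a variable $x$ to true exactly if $d_T(s^+,x)\le3\theta$. This satisfies all positive clauses, so some negative clause has only true variables. One of them is within $3\theta$ of $s^-$. Thus $d_T(s^+,s^-)\le6\theta$. □

*Proof of Proposition 4* For (ii), fix a satisfying assignment and start with the central path. In every copy of $\Gamma_j$, $j\ge1$, attach the true variables to $s^+$ and the false ones to $s^-$. Attach the first half of each ring to its pole, and the second half to a variable that satisfies the clause. This gives a spanning tree.

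Each ring node is within $2\tau^j$ of its pole in this tree. Hence the centers of every copy of $\Gamma_j$, $j\ge0$, have distance at most $4\tau^{j+1}$. An edge introduced in $\Gamma_j$ has length $\tau^j$, and each of its ends is within $2\tau^j$ of a center. Its stretch is at most $4\tau+4$.

For (i), attach all variables to $s^+$ and join each ring node directly to its pole by a guide edge. Such an edge has length at most $2\tau^j$, so the same estimate applies.

For (iii), suppose that $T$ has stretch $\sigma<\tau^r/6^{r-1}$. By Lemma 5, the centers of $\Gamma_{r-1}$ have distance less than $\tau^r$ in $T$. So $T$ omits an edge of the central path. The path of $T$ between the ends of this unit edge uses the rest of the central path and crosses $\Gamma_{r-1}$. It has length at least $\tau^r>\sigma$, a contradiction. □

### 4.2 Choosing the Parameters

Attaching pendant nodes by unit edges preserves (i)–(iii), so we may increase $n$ freely.

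*Proof of Theorem 2* (a) We may assume $\varepsilon<1/2$. Take $r=2$ and $\tau=M^{\lceil1/\varepsilon\rceil}$. The lengths are $1$ and $\tau$, and $n\le36M\tau^2$. The gap between (ii) and (iii) is at least $\tau/48$. For large $M$ this exceeds $n^{1/2-\varepsilon}\le6\tau M^{-3/2}$.

(b) Take $\tau=36M$. Then (6) is at most $\tau^{r^2}$, and we pad the graph to exactly $n=\tau^{r^2}$ nodes.

(c) Take $\tau=\lfloor t/4\rfloor-1\ge12$. Then $4\tau+4\le t\le\tau^2$ and $\tau/6\ge\tau^{1/4}$. Let $r\ge2$ be the least integer with $\tau^r\ge36M$. By (6), $n\le\tau^{2r^2}=2^{O(\log^2M)}$. In the unsatisfiable case, every spanning tree has stretch greater than
$$\tau^{r/4}\ge2^{\sqrt{\log n\log t}/8}.$$
An algorithm as in the statement would thus decide satisfiability in randomized quasi-polynomial time. □

*Proof of Theorem 3* Use $\varphi=(x)\wedge(\neg x)$, for which $M=3$. Choose $\tau$ as in (c), and let $r=\lfloor\sqrt{\log n/(2\log\tau)}\rfloor\ge2$. Since $\tau^r\ge36M$, the graph has at most $\tau^{2r^2}\le n$ nodes, and we pad it to $n$. It has a $t$-guide, and its optimal stretch exceeds $\tau^{r/4}=2^{\Omega(\sqrt{\log n\log t})}$. □

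## 5 Conclusions

We have shown that Steiner trees for arbitrarily many latency levels can be nested with stretch $n^{o(1)}$ whenever the metric of the network has tree distortion $n^{o(1)}$. Groups limit the conflicts within one level, and tolls limit their effect on the later levels. For optimal stretch $n^\gamma$ with small fixed $\gamma$, the best exponent achievable in randomized polynomial time is $\Theta(\sqrt\gamma)$, unless RP = NP.

Three questions remain open.

- The best approximation ratio in terms of $n$ alone lies between $n^{1/2-\varepsilon}$ and $O(n^{0.99})$. We have not tried to optimize the latter exponent.
- For constant $t$, the exponents in Theorems 1 and 3 differ by a factor $O(\sqrt{\log\log n})$.
- Our constants are too large for direct computation. It is open whether the groups of Section 3.1 are useful for decomposing layered graph formulations of the kind used in [12].
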